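\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Sym}{\mathrm{Sym}^2}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Base Parameters of Generic Free-Floating Multi-Limb Linkages via Rigidity Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which inertial parameters of a closed kinematic chain, such as a team of arms rigidly holding an object, can be identified. We consider spatial linkages with revolute joints and generic axes, with any number of loops and any mobility. For every graph, we prove that the total mass and the center of mass, as functions of the configuration, determine the masses and first moments up to transfers across joint axes and within rigid components. For free-floating linkages whose limbs have at least two joints each, we prove that such transfers account for all unidentifiable inertial parameters, and that the dynamics of the base alone determines the rest. If such a linkage has $n$ bodies and $m$ joints after its rigid components are contracted, it has exactly $10n-3m$ base parameters. The proof moves all axes into one plane. There, any further ambiguity comes from an internal force, which a third-order argument rules out.
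\end{abstract}

\begin{IEEEkeywords}
Cooperative manipulation, closed kinematic chains, identifiability, body-hinge rigidity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{obots} that share a load close kinematic loops, and their controllers must decide how the load is divided \cite{walker,erhart}. Verginis, Zelazo and Dimarogonas \cite{source} relate this decision to rigidity theory. They show that the distribution that is free of internal forces depends on the inertia of every agent, and they leave uncertain dynamics for future work. This raises a basic question: how much of the individual inertias can be recovered from the assembled system?

The identifiable combinations of inertial parameters are called \emph{base parameters}. For open chains they are well understood. Mass placed on a revolute axis can be assigned to either adjacent link, and in a free-floating tree such transfers generate every ambiguity \cite{ayusawa,wensing}. Moreover, the six equations of motion of the floating base already contain all base parameters \cite{ayusawa}.

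For closed chains, there are symbolic regrouping methods \cite{khalil}, transfer rules \cite{ros,pga}, extensions of the tree theory to simple loops \cite{wensing}, and numerical rank tests \cite{gautier}. The rules exhibit ambiguities and the tests examine one mechanism at a time. What is missing is a proof that the rules are complete. The same gap appears in force balancing, where the classical method eliminates terms through the loop equations and treats the remaining ones as independent \cite{berkof,kaufman}. Complete classifications are known for particular mechanisms, such as the planar four-bar \cite{gms}. The difficulty is that the arguments for trees move one joint at a time, whereas a multi-loop linkage may have a single degree of freedom in which all bodies move together.

This paper gives two completeness theorems for spatial revolute linkages with generic axes. Theorem~\ref{th:mass} concerns masses and first moments and holds for \emph{every graph}. It also describes all force-balanced mass distributions of a generic linkage. Theorem~\ref{th:main} concerns all ten parameters of every body of a \emph{free-floating} linkage, such as a spacecraft or a humanoid torso whose arms hold objects. It shows that the ambiguities are exactly the transfers across joints and within rigid components, provided that the limbs have at least two joints each. Neither theorem restricts the number of loops or the mobility. To our knowledge, no published completeness theorem covers spatial multi-loop linkages in this generality. We do not settle identification from the joint torques of a fixed-base linkage.

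Our main tool is a linkage whose axes lie in one plane. Its infinitesimal motions are the liftings of scene analysis \cite{scene}. Its finite motions are governed by quadratic stress equations, as in second-order rigidity \cite{cw} and in origami near the unfolded state \cite{origami}. Vertices of degree two play a central role, as they do in the proof of the molecular conjecture \cite{kt}. We prove that, for generic coplanar axes, the quadratic equations form a reduced complete intersection. Hence the finite motions span all infinitesimal ones, which restores much of the freedom of an open chain.

Section~\ref{sec:pre} collects background and Section~\ref{sec:model} states the model. Section~\ref{sec:flat} analyzes flat linkages. The main results appear in Section~\ref{sec:main}, followed by examples and limitations in Section~\ref{sec:disc} and conclusions in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:pre}

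Points and directions are written as homogeneous vectors in $\R^4$, whose canonical basis is $\e_1,\dots,\e_4$. A line is a two-dimensional subspace $A$, and $\Sym A$ is the space of symmetric matrices with columns in $A$. Poses and twists are $4\times4$ matrices. We complexify when needed, keeping the dot product bilinear. Parameters are \emph{generic} if they satisfy no polynomial equation over $\mathbb{Q}$ other than those satisfied by all admissible values.

Graphs may have parallel edges, and each edge $e=(i,j)$ has a fixed orientation. We write $n(H)$, $m(H)$ and $c(H)$ for the numbers of vertices, edges and independent cycles of $H$. A graph is \emph{sparse} if
\begin{equation}\label{eq:sparse}
m(H)\ge 6c(H)+1
\end{equation}
for every subgraph $H$ with an edge. If $H$ has minimum degree at least two, then its number $n_2(H)$ of vertices of degree two satisfies
\begin{equation}\label{eq:n2}
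n_2(H)\ge 3n(H)-2m(H)\ge m(H)-3c(H)+3.
\end{equation}

For vectors $z_e$ on the edges, $(\partial z)_i$ is the sum over the edges entering $i$ minus the sum over those leaving $i$. We call $z$ a \emph{flow} if $\partial z=0$. The support of a nonzero flow has minimum degree at least two.

\begin{lemma}\label{lem:flow}
Let $Z$ be a vector space of dimension $k$. Attach finitely many linear forms on $Z$ to the edges of a graph. Suppose that, up to scale, they are jointly generic members of an irreducible family that spans $Z^*$. If a nonzero $Z$-valued flow $z$ is annihilated on each edge by the forms attached there, then its support $H$ carries fewer than $k\,c(H)$ forms.
\end{lemma}
\begin{IEEEproof}
The flows on $H$ form a space of dimension $k\,c(H)$. Impose the forms one at a time. The current space contains $z$, so its values on the next edge form a nonzero subspace of $Z$. This subspace depends only on the previous forms, so the next form does not vanish on it. Each step thus lowers the dimension by one, and the last space is nonzero.
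\end{IEEEproof}

We use three standard facts \cite{eisenbud,hartshorne}.
\begin{enumerate}
\item A generic point of the target is a regular value of a morphism of smooth complex varieties defined over $\mathbb{Q}$.
\item Every component of the zero set of $k$ polynomials in $\C^N$ has dimension at least $N-k$. If their differentials are independent on a dense subset of the zero set, they generate its ideal.
\item Let $k$ homogeneous polynomials on $\C^N$ depend polynomially on a parameter $\eta$. The values of $\eta$ for which the zero set has dimension $N-k$ form a Zariski open set. If $\eta$ lies in this set and $\eta^t\to\eta$, then every zero for $\eta$ is a limit of zeros for $\eta^t$.
\end{enumerate}

\section{Linkage Modeling}\label{sec:model}

A linkage consists of a connected graph $\G=(V,E)$ of bodies and revolute joints, together with an axis $A_e$ for each joint. An object and the end-effectors that rigidly grasp it count as one body. All body frames agree with the inertial frame at a reference configuration. A configuration is a list of poses $g_i\in\mathsf{SE}(3)$ with
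\begin{equation*}
g_ix=g_jx\quad\text{for all }x\in A_e,\ e=(i,j)\in E.
\end{equation*}
All statements refer to an arbitrarily small neighborhood of the reference configuration. The linkage is \emph{free-floating} when no body is fixed.

A subgraph is \emph{rigid} if it contains six edge-disjoint spanning trees after each edge is replaced by five copies. For generic axes, a rigid subgraph is infinitesimally rigid \cite{tay,whiteley}, so it moves as one body. The maximal rigid subgraphs, single vertices included, are the \emph{rigid components}. Contracting them gives a sparse graph $\bar\G$, by the Tutte--Nash-Williams theorem; see \cite{kt}.

The inertial parameters of body $i$ form the matrix $P_i=\int xx^\top\,\mathrm{d}m\in\Sym\R^4$. Its last column $\mu_i$ consists of the first moment and the mass. The kinetic energy is $\frac12\sum_i\tr(\dot g_iP_i\dot g_i^\top)$. The dynamics is linear in $P=(P_i)$, so we study differences of parameter vectors, which need not be positive.

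\begin{definition}
The space $\mathcal{T}$ of \emph{inertia transfers} is spanned by the vectors $\partial Q$ with $Q_e\in\Sym A_e$, and by the vectors $P$ whose sum over every rigid component is zero. The space $\mathcal{T}_1$ of \emph{mass transfers} is defined in the same way for $\mu=(\mu_i)$, with $A_e$ in place of $\Sym A_e$.
\end{definition}

An element of $\Sym A_e$ is a signed thin rod on the axis. Transfers change neither the kinetic nor the gravitational energy.

Let $\mathcal{N}_1$ be the space of vectors $\mu$ such that
\begin{equation}\label{eq:mass}
\textstyle\sum_i g_i\mu_i=0
\end{equation}
in all configurations. These changes affect neither the total mass nor the center of mass.

For a free-floating linkage, let $\mathcal{N}$ be the space of vectors $P$ whose total momentum vanishes along all motions, that is,
\begin{equation*}
\textstyle\sum_i\tr\big(\dot g_iP_i(\xi g_i)^\top\big)=0\quad\text{for every twist }\xi.
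\end{equation*}
The \emph{base dynamics} is the balance law for this momentum, in which no joint torque appears. A change of parameters that leaves the base dynamics unchanged lies in $\mathcal{N}$, as the coefficients of the accelerations show. The same holds, a fortiori, for the full equations of motion. Clearly $\mathcal{T}\subseteq\mathcal{N}$ and $\mathcal{T}_1\subseteq\mathcal{N}_1$.

Membership in $\mathcal{N}$ is equivalent to
\begin{equation}\label{eq:mom}
\textstyle\sum_i g_iP_ig_i^\top=0,\qquad \sum_i\dot g_iP_ig_i^\top=0
\end{equation}
along all motions. Indeed, rigid motions of the whole linkage give the first identity, since the spatial inertia of a body determines its ten parameters. Differentiating shows that the second matrix is skew-symmetric. Its last row is zero, so it is a twist, and we may take it as $\xi$. The converse is immediate.

A body with exactly two joints is called \emph{binary}. Our result on $\mathcal{N}$ uses the following condition.

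\begin{assumption}\label{as:limb}
Every subgraph $H$ of $\bar\G$ contains at least $6c(H)$ joints that are incident with binary bodies of $\bar\G$.
\end{assumption}

The assumption holds whenever every joint of $\G$ that lies on a loop is incident with a binary body. This property survives contraction, because a nontrivial rigid component that contains a binary body contains both of its joints. Then \eqref{eq:sparse} gives the count. In particular, the assumption holds for every network of bases and objects connected by serial \emph{limbs with at least two joints each}.

\section{Rigidity of Flat Linkages}\label{sec:flat}

In this section $\G$ is sparse, with $m$ edges and $c$ independent cycles, and $d=m-6c$. One vertex $0$ is chosen as root.

\subsection{Motions Through the Flat Configuration}

Place all axes in the plane $\Pi=\mathrm{span}(\e_1,\e_2,\e_4)$. We identify an affine function $h$ on this plane with its coefficient vector in $\Pi\cong\C^3$. Its gradient $\nabla h$ consists of the first two coefficients $\partial_1h,\partial_2h$. Let $A_e$ be the zero line of a generic affine function $\ell_e$. The twist
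\begin{equation}\label{eq:H}
\mathsf{H}(h)=\e_3h^\top-(\nabla h)\e_3^\top
\end{equation}
gives each point $x$ of the plane the normal velocity $h(x)$. Thus $\mathsf{H}(\ell_e)$ is a rotation about $A_e$, and the infinitesimal motions form the space
\begin{equation*}
\Lambda=\{h\in(\C^3)^V:\ h_j-h_i=\varphi_e\ell_e\text{ for }e=(i,j)\},
\end{equation*}
where the $\varphi_e$ are scalars. Let $\Lambda_0$ be the subspace with $h_0=0$. In terms of $\varphi$, it is defined by three closure equations per cycle. These are independent by Lemma~\ref{lem:flow}, since a dependency is a flow with $f_e\cdot\ell_e=0$ on every edge. Hence $\dim\Lambda_0=m-3c$.

The $\C^3$-valued flows $f$ represent the in-plane wrenches that circulate in the loops. They are the \emph{internal forces} of the flat linkage, and they form a space of dimension $3c$. Each defines a quadratic form
\begin{equation*}
\Omega_f(h)=\sum_{e=(i,j)}f_e\cdot(h_i\times h_j),
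\end{equation*}
which is unchanged when a constant is added to all $h_i$. Let $\mathcal{C}\subseteq\Lambda_0$ be the cone on which all $\Omega_f$ vanish. We call $h$ \emph{proper} if $\varphi_e\neq0$ for every $e$.

\begin{proposition}\label{prop:cone}
For generic $\ell$, the following hold.
\begin{enumerate}
\item At every proper point of $\mathcal{C}$, the $3c$ quadratic equations have independent differentials on $\Lambda_0$.
\item The improper points of $\mathcal{C}$ form a set of dimension less than $d$.
\item The proper points are dense in $\mathcal{C}$, and they span $\Lambda_0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Consider first any connected simple graph in which $n_2(H)\ge3c(H)$ for every subgraph $H$ of minimum degree at least two. Regard the equations $\Omega_f=0$ as equations on all $h\in(\C^3)^V$ with $h_0=0$, without prescribing the directions $\ell_e$.

Suppose that their differentials are dependent at a point whose edge vectors $h_j-h_i$ are nonzero and have generic directions $\ell_e$. Then $\mathrm{d}\Omega_f=0$ there for a flow $f\ne0$, with support $H$. Let $v$ have degree two in $H$, with edges $a,b$ and neighbors $i,j$. The derivative with respect to $h_v$ gives $f_a\times(h_j-h_i)=0$. Since $h_j-h_i$ is a nonzero combination of $\ell_a$ and $\ell_b$, we obtain
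\begin{equation*}
f_a\cdot(\ell_a\times\ell_b)=0.
\end{equation*}
The points $\ell_a\times\ell_b$ are jointly generic, because they can be prescribed freely: each line has to pass through at most two of them. Lemma~\ref{lem:flow} gives $n_2(H)<3c(H)$, a contradiction.

Now apply Fact~1 to the map that sends a solution with independent differentials to its list of edge directions. For generic $\ell$, the $2m$ direction equations and the $3c$ quadratic equations are jointly independent at each proper solution. So the proper solutions form a manifold of dimension
\begin{equation}\label{eq:dim}
3(n-1)-2m-3c=m-6c,
\end{equation}
or there are none. Sparse graphs are simple and satisfy the hypothesis on $n_2$ by \eqref{eq:n2}. This proves 1).

Next we show that a graph that is not sparse has no proper solution. It suffices to treat an edge-minimal one. It is connected, has no bridge, and satisfies $m\le6c$. If $m\le2$, it is a self-loop or a pair of parallel edges, and the claim is clear. Otherwise it is simple, and deleting one edge gives $m\ge6c-4$. By \eqref{eq:n2} there is a vertex of degree two, and deleting it gives $m\ge6c-3$. Hence $n_2\ge3c$. Proper subgraphs are sparse, so \eqref{eq:dim} applies. But $m-6c\le0$, while a proper solution can be scaled. So there is none.

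Finally, let $h\in\mathcal{C}$ have $\varphi_e=0$ exactly on a set $Z\ne\emptyset$ of edges. Then $h$ is a proper solution for the contracted graph $\G/Z$, which must therefore be sparse. Such solutions have dimension $d-(m(Z)-6c(Z))\le d-1$. This proves 2).

Every component of $\mathcal{C}$ has dimension at least $d$, so the proper points are dense. By Fact~2, the ideal of $\mathcal{C}$ is generated by quadratic forms. It contains no nonzero linear form, which proves 3).
\end{IEEEproof}

We now integrate these infinitesimal motions. Fix a spanning tree. For $\theta\in\C^E$, define poses by $g_0=I$ and $g_j=g_i\exp(\theta_e\mathsf{H}(\ell_e))$ on tree edges. For each of the $c$ other edges, put
\begin{equation*}
F_e(\theta)=g_j^{-1}g_i\exp(\theta_e\mathsf{H}(\ell_e)).
\end{equation*}
The fiber $F^{-1}(I)$ is the configuration space of the flat linkage with its root fixed. Every other fiber is the configuration space of another linkage on $\G$, in which the axis of $e$ is $F_eA_e$ in the frame of body $j$. That linkage has independent loop equations exactly where $F$ is a submersion.

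\begin{lemma}\label{lem:arc}
For each proper $h\in\mathcal{C}$, there is a holomorphic arc $\theta(\varepsilon)=\varepsilon\varphi+O(\varepsilon^2)$ in $F^{-1}(I)$ such that $F$ is a submersion at $\theta(\varepsilon)$ for small $\varepsilon\ne0$. Along it, $g_i=I+\varepsilon\mathsf{H}(h_i)+O(\varepsilon^2)$.
\end{lemma}
\begin{IEEEproof}
The twists split into those of the form \eqref{eq:H} and the in-plane twists. The bracket $[\mathsf{H}(h),\mathsf{H}(h')]$ is in-plane and is the image of $h\times h'$ under a linear isomorphism. Substitute $\theta=\varepsilon\varphi$ in $\log F$. Divide the first component by $\varepsilon$ and the in-plane component by $\varepsilon^2$. By the Baker--Campbell--Hausdorff formula, the resulting equations extend to $\varepsilon=0$. There they are the closure equations and, on their solution space, the equations $\Omega_f=0$. Proposition~\ref{prop:cone} and the implicit function theorem give the claim.
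\end{IEEEproof}

The annihilator of $\Lambda$ in $\Pi^V$ is
\begin{equation}\label{eq:ann}
\Lambda^\perp=\{\partial y:\ y_e\in A_e\}.
\end{equation}
The next lemma shows that $\Lambda$ detects mass outside the plane.

\begin{lemma}\label{lem:rho}
For generic $\ell$, if scalars $\rho_i$ satisfy $\sum_i\rho_i\nabla h_i=0$ for all $h\in\Lambda$, then $\rho=0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:ann}, $\rho\,\e_\alpha=\partial y^\alpha$ with $y^\alpha_e\in A_e$, for $\alpha=1,2$. Hence $(y^1,y^2)$ is a flow in the five-dimensional space $Z=(\Pi\oplus\Pi)/\C(\e_1,\e_2)$. On edge $e$ it is annihilated by
\begin{equation*}
(y^1,y^2)\mapsto \partial_2\ell_e\,\ell_e(y^1)-\partial_1\ell_e\,\ell_e(y^2).
\end{equation*}
These forms span $Z^*$, since their coefficients involve five distinct quadratic monomials in $\ell_e$. By Lemma~\ref{lem:flow} and \eqref{eq:sparse}, the flow is zero. Thus $(y_e^1,y_e^2)$ is a multiple of $(\e_1,\e_2)$. As $\nabla\ell_e\ne0$, the multiple is zero, and $\rho=0$.
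\end{IEEEproof}

\subsection{A Third-Order Test for Internal Forces}

Each internal force $f$ also defines a cubic form,
\begin{equation*}
C_f(h)=\sum_{e=(i,j)}(\partial_1h_i+\partial_1h_j)\,f_e\cdot(h_i\times h_j).
\end{equation*}
Its values on $\mathcal{C}$ do not depend on the choice of root. Indeed, adding a constant to $h$ changes $C_f$ by a telescoping sum and by multiples of forms $\Omega_{f'}$.

\begin{proposition}\label{prop:cubic}
Let $\G$ be sparse and satisfy Assumption~\ref{as:limb}, and let $\ell$ be generic. If $C_f$ vanishes on $\mathcal{C}$, then $f=0$.
\end{proposition}

The idea is to let the two axes of $3c$ binary bodies approach each other. These bodies then spin much faster than the others, and each contributes a dominant term to $C_f$.

\begin{IEEEproof}
\emph{Step 1: choice of the bodies.} Partition the edges incident with binary vertices into \emph{runs}: paths of two or three edges whose interior vertices are binary. Let $E_0$ be the set of other edges. The support of a flow is a union of runs and of edges of $E_0$.

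For a set $\mathcal{A}$ of runs, let $p(\mathcal{A})$ be three times the number of independent cycles formed by these runs and $E_0$. The function $p$ is supermodular, and $p(\emptyset)=0$ by Assumption~\ref{as:limb}. Consider the system
\begin{gather*}
\sum_{R\in\mathcal{A}}s_R\ge p(\mathcal{A}),\qquad \sum_{R\in\mathcal{A}}(|R|-s_R)\ge p(\mathcal{A}),\\
0\le s_R\le|R|-1,
\end{gather*}
for all $\mathcal{A}$ and $R$. By Assumption~\ref{as:limb}, $s_R=|R|/2$ is a solution. The system defines the intersection of two integral generalized polymatroids, and such an intersection is an integral polyhedron \cite{frank}. So there is an integer solution $s$.

In each run $R$, select $s_R$ interior vertices. For a selected vertex $v$, let $a(v)$ be an end edge of the run at $v$, and let $b(v)$ be the other edge at $v$. The edges $a(v)$ are distinct, and none of them is an edge $b(v')$. The other endpoint $u(v)$ of $a(v)$ is not selected. Put
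\begin{equation*}
\ell_{a(v)}=\ell_{b(v)}+\eta_v^2\nu_v,\qquad y_v=\ell_{b(v)}\times\nu_v,
\end{equation*}
where $\eta_v$ is a scalar, and the vectors $\nu_v$ and the remaining $\ell_e$ are generic. For generic $\eta$, all lines are generic. Write $f_v$ for the value of a flow passing from $u(v)$ to $v$.

The points $y_v$ are jointly generic, because at most two lie on each line $\ell_{b(v)}$. By the first inequality and Lemma~\ref{lem:flow}, the conditions $f_v\cdot y_v=0$ force $f=0$. Keep a set $U$ of exactly $3c$ selected vertices whose conditions are independent. For the others, fix generic values of $\eta_v$.

Let $\G_U$ be obtained by contracting the edges $a(v)$, $v\in U$. By the second inequality and Lemma~\ref{lem:flow}, the closure equations of $\G_U$ are independent. Its space $\Lambda_0$ therefore has dimension $(m-3c)-3c=d$.

\emph{Step 2: rescaled equations.} Take the root outside $U$. For $v\in U$, introduce a scalar $w_v$ by
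\begin{equation*}
h_v=\hat h_v+\frac{w_v}{\eta_v}\ell_{b(v)},\qquad \hat h_v=h_{u(v)}+\eta_vw_v\nu_v,
\end{equation*}
and put $\hat h_i=h_i$ for $i\notin U$. This solves the constraint of the edge $a(v)$. The other linear constraints become $\hat h_j-\hat h_i\in\C\ell_e$.

In the variables $(h_i)_{i\notin U}$ and $w$, we claim that
\begin{align}
\Omega_f(h)&=\Omega_f(\hat h)+\sum_{v\in U}w_v^2\,f_v\cdot y_v,\label{eq:Om}\\
C_f(h)&=C'_f+\sum_{v\in U}\frac{w_v^3}{\eta_v}\,\partial_1\ell_{b(v)}\,f_v\cdot y_v,\label{eq:Cf}
\end{align}
where $C'_f$ is linear in $f$ and polynomial in $\eta$ and in the variables.

To check this, consider the path $u,v,j$ along $a(v)$ and $b(v)$. Drop the subscripts and write $\tau=w/\eta$. The terms of $\Omega_f$ that contain $\tau$ add up to
\begin{equation*}
\tau f\cdot\big(\ell\times(\hat h_j-h_u)\big)=\tau\eta w\,f\cdot y=w^2f\cdot y.
\end{equation*}
In $C_f$, the edge $b(v)$ contributes
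\begin{equation*}
f\cdot(\hat h_v\times\ell)\,\big((\partial_1h_j)^2-(\partial_1h_v)^2\big)/\partial_1\ell.
\end{equation*}
In particular, no term contains both $\tau_v$ and $\tau_j$ when $j\in U$. Adding the contribution of $a(v)$, we find that the coefficient of $\tau^2$ is $\eta w\,\partial_1\ell\,f\cdot y$. The coefficient of $\tau$ is $\eta w$ times
\begin{equation*}
\partial_1\ell\,f\cdot(h_u\times\nu)-\partial_1\nu\,f\cdot(h_u\times\ell)+2\partial_1\hat h_v\,f\cdot y.
\end{equation*}
This proves \eqref{eq:Om} and \eqref{eq:Cf}. All expressions are invariant under $(\eta_v,w_v)\mapsto(-\eta_v,-w_v)$.

The linear constraints and the forms \eqref{eq:Om} define a cone $\mathcal{C}_\eta$ for every $\eta$, including values with zero entries. At $\eta=0$, the vector $\hat h$ ranges over the $d$-dimensional space of $\G_U$, and \eqref{eq:Om} determines each $w_v^2$. Thus $\mathcal{C}_\eta$ has the expected dimension $d$ at $\eta=0$. By Fact~3, the same holds at a generic point of every coordinate subspace.

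\emph{Step 3: induction.} For $S\subseteq U$, let $\eta_v=0$ for $v\in S$, and let the other entries of $\eta$ be generic. Let $\mathcal{K}_S$ be the space of flows $f$ such that $f_v\cdot y_v=0$ for all $v\in S$ and
\begin{equation}\label{eq:KS}
C'_f+\sum_{v\in U\setminus S}\frac{w_v^3}{\eta_v}\,\partial_1\ell_{b(v)}\,f_v\cdot y_v=0\quad\text{on }\mathcal{C}_\eta.
\end{equation}
Its dimension is the same for all generic choices, since these are conjugate under automorphisms of $\C$. We have $\mathcal{K}_U=0$, and we must show that $\mathcal{K}_\emptyset=0$. It suffices to prove that if $S\ne\emptyset$ and $\mathcal{K}_S=0$, then $\mathcal{K}_{S\setminus\{v\}}=0$ for some $v\in S$.

The points of $\mathcal{C}_\eta$ with $w_v=0$ for all $v\in S$ are solutions for the graph in which these edges $a(v)$ are contracted, and the lines of that graph are generic. By Proposition~\ref{prop:cone}, they form a set of dimension less than $d$. So there is $v\in S$ such that $w_v$ does not vanish identically on $\mathcal{C}_\eta$.

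Suppose that $\mathcal{K}_{S\setminus\{v\}}\neq0$. Choose generic values $\eta_v^t\to0$ and flows $f^t$ of unit norm in the corresponding spaces. We may assume that $f^t\to f\ne0$. By Fact~3, every point of $\mathcal{C}_\eta$ is a limit of points of $\mathcal{C}_{\eta^t}$.

Approach a point with $w_v\neq0$. The identity satisfied by $f^t$ shows that $\partial_1\ell_{b(v)}\,f_v^t\cdot y_v/\eta_v^t$ has a finite limit $\beta$. In particular, $f_v\cdot y_v=0$. Approaching an arbitrary point now shows that the left side of \eqref{eq:KS} equals $-\beta w_v^3$ on $\mathcal{C}_\eta$. Since $\eta_v=0$, both this left side and $\mathcal{C}_\eta$ are invariant under $w_v\mapsto-w_v$. Hence $\beta=0$ and $f\in\mathcal{K}_S$, a contradiction.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We now return to generic spatial axes. Since a rigid component moves as one body, $\mathcal{N}$ and $\mathcal{T}$ are the preimages of the corresponding spaces of $\bar\G$ under summation over components. The same is true of $\mathcal{N}_1$ and $\mathcal{T}_1$. In the proofs we may therefore assume that $\G=\bar\G$ is sparse. From now on, $n$, $m$ and $c$ refer to $\bar\G$.

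\subsection{Masses and First Moments}

The flat configuration is singular, and many branches of motion pass through it. We first show that the ambiguities of a generic linkage give rise to ambiguities that are common to all of these branches.

\begin{proposition}\label{prop:limit}
Let $\G$ be sparse, and let $\kappa$ be the dimension of $\mathcal{N}$ for generic axes. For the generic flat linkage, there is a complex space $\mathcal{N}^0$ of dimension $\kappa$ whose elements satisfy \eqref{eq:mom} along every arc of Lemma~\ref{lem:arc}. The same holds for $\mathcal{N}_1$ and \eqref{eq:mass}.
\end{proposition}
\begin{IEEEproof}
We treat \eqref{eq:mom}; the other case is identical. Where the loop equations are independent, some joint angles are local coordinates. The Taylor coefficients of \eqref{eq:mom} are then linear equations in $P$ whose coefficients are rational in the axes. Hence the solution space has dimension at least $\kappa$ for all such axes, real or complex.

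Choose a point $\theta^*$ on one arc, close to zero, at which $F$ is a submersion. Near $\theta^*$, use $s=F(\theta)$ and coordinates along the fibers. The Taylor coefficients of \eqref{eq:mom} along the fibers are linear equations in $P$ that are holomorphic in $s$, with at least $\kappa$ independent solutions for each $s$. Cramer's rule gives holomorphic solutions $P^1(s),\dots,P^\kappa(s)$ on a neighborhood $W$ of $I$, independent on a dense open subset of $W$.

Let $O$ be the component of $F^{-1}(W)$ containing $\theta^*$. It is a connected open subset of $\C^E$. It contains zero, and hence an initial part of every arc. For $P=P^k(F(\theta))$, consider the function $\sum_ig_iP_ig_i^\top$. Consider also the exterior product of $\sum_i\mathrm{d}g_i\,P_ig_i^\top$ with the differentials of all $6c$ coordinates of $F$. Both are holomorphic on $O$ and vanish near $\theta^*$, so both vanish on $O$. Thus $P^k(s)$ satisfies \eqref{eq:mom} at all regular points of the fiber over $s$ in $O$.

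Choose $s^t\to I$ such that the spans of the $P^k(s^t)$ have dimension $\kappa$ and converge to a space $\mathcal{N}^0$. At a point of an arc with small $\varepsilon\ne0$, the map $F$ is a submersion. The fibers over $s^t$ therefore converge to $F^{-1}(I)$ there, together with their tangent spaces. So $\mathcal{N}^0$ satisfies \eqref{eq:mom} along every arc.
\end{IEEEproof}

\begin{theorem}\label{th:mass}
For every connected graph and generic revolute axes, $\mathcal{N}_1=\mathcal{T}_1$. The total mass and the center of mass, as functions of the configuration, determine exactly $4n-2m$ independent combinations of the masses and first moments.
\end{theorem}
\begin{IEEEproof}
Let $\mu$ belong to the limit space of Proposition~\ref{prop:limit}. Expanding \eqref{eq:mass} along the arcs gives $\sum_i\mu_i=0$, and $\sum_i\mathsf{H}(h_i)\mu_i=0$ for all proper $h\in\mathcal{C}$. By Proposition~\ref{prop:cone}, the latter identity holds on $\Lambda_0$. By the former, it holds on $\Lambda$.

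Write $\mu_i=p_i+\rho_i\e_3$ with $p_i\in\Pi$. By \eqref{eq:H},
\begin{equation*}
\textstyle\sum_ih_i(p_i)=0,\qquad\sum_i\rho_i\nabla h_i=0\qquad(h\in\Lambda).
\end{equation*}
Lemma~\ref{lem:rho} gives $\rho=0$, and \eqref{eq:ann} shows that $p$ is a mass transfer of the flat linkage. Hence $\dim\mathcal{N}_1\le2m$.

For generic axes, $\partial$ is injective on $\bigoplus_eA_e$. Indeed, the support of a nonzero flow has a vertex of degree two by \eqref{eq:n2}, and the two axes there are skew. Thus $\dim\mathcal{T}_1=2m$, and the inclusion $\mathcal{T}_1\subseteq\mathcal{N}_1$ is an equality.
\end{IEEEproof}

Theorem~\ref{th:mass} also applies with a fixed base. The center of mass is stationary exactly when \eqref{eq:mass} holds for some value of $\mu_0$ assigned to the base. So a generic revolute linkage is force balanced if and only if transfers can move all of its mass and first moments to the base.

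\subsection{All Inertial Parameters}

\begin{theorem}\label{th:main}
Consider a free-floating linkage with a connected graph and generic revolute axes.
\begin{enumerate}
\item Under Assumption~\ref{as:limb}, $\mathcal{N}=\mathcal{T}$. The linkage has exactly $10n-3m$ base parameters, and the base dynamics determines all of them.
\item For every graph, $\dim(\mathcal{N}/\mathcal{T})\le3c$. Modulo $\mathcal{T}$, each element of $\mathcal{N}$ has zero masses and first moments.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
As in the previous proof, $\partial$ is injective on $\bigoplus_e\Sym A_e$ for generic axes, so $\dim\mathcal{T}=3m$. Let $P\in\mathcal{N}^0$.

\emph{First order.} At $\varepsilon=0$, \eqref{eq:mom} gives $\sum_iP_i=0$, and $\sum_i\mathsf{H}(h_i)P_i=0$ for all proper $h\in\mathcal{C}$. As before, the latter identity extends to all of $\Lambda$. Write
\begin{equation*}
P_i=B_i+r_i\e_3^\top+\e_3r_i^\top+b_i\e_3\e_3^\top,
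\end{equation*}
with $B_i\in\Sym\Pi$ and $r_i\in\Pi$. Then $\mathsf{H}(h_i)P_i$ equals
\begin{equation*}
\e_3(B_ih_i)^\top+h_i(r_i)\e_3\e_3^\top-(\nabla h_i)r_i^\top-b_i(\nabla h_i)\e_3^\top.
\end{equation*}
The four terms occupy different blocks of the matrix, so their sums over $i$ vanish separately. Lemma~\ref{lem:rho}, applied to $b$ and to each component of $r$, gives $b=0$ and $r=0$. Thus $P=B$, and
\begin{equation}\label{eq:B}
\textstyle\sum_iB_ih_i=0\qquad(h\in\Lambda).
\end{equation}

Apply \eqref{eq:ann} to the columns of $B$. We obtain $B=\partial Y$, where the $Y_e$ are $3\times3$ matrices with $\ell_e^\top Y_e=0$. We may choose $Y$ to depend linearly on $P$. Define $f_e\in\C^3$ by
\begin{equation*}
x^\top(Y_e-Y_e^\top)x'=f_e\cdot(x\times x').
\end{equation*}
Since each $B_i$ is symmetric, $f$ is a flow, that is, an internal force. If $f=0$, then $Y_e\in\Sym A_e$, and $P$ is an inertia transfer of the flat linkage. Hence $\kappa\le3m+3c$.

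This proves the bound in 2). The last columns of an element of $\mathcal{N}$ satisfy \eqref{eq:mass}, so they form a mass transfer by Theorem~\ref{th:mass}. Every point of $A_e$ is the last column of an element of $\Sym A_e$. The rest of 2) follows.

\emph{Third order.} It remains to show that $f=0$ under Assumption~\ref{as:limb}. Fix an arc, with initial direction $h$. For $\alpha=1,2,3$, let $X_i^\alpha$ be the affine function that assigns to $x\in\Pi$ the $\alpha$th coordinate of $g_ix$. Adjacent bodies agree on their common axis, so $X^\alpha\in\Lambda$. By \eqref{eq:H},
\begin{gather*}
X^3=\varepsilon h+O(\varepsilon^2),\\
X^\alpha=x_\alpha+\varepsilon^2k^\alpha+O(\varepsilon^3)\quad(\alpha=1,2),
\end{gather*}
where $x_\alpha$ is the coordinate function and $k^\alpha\in\Lambda$. Since $g_i$ is an isometry,
\begin{equation}\label{eq:iso}
\partial_\alpha k_i^\beta+\partial_\beta k_i^\alpha=-\partial_\alpha h_i\,\partial_\beta h_i\qquad(\alpha,\beta=1,2).
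\end{equation}

Write $k_j^\alpha-k_i^\alpha=\psi_e^\alpha\ell_e$ and subtract \eqref{eq:iso} across the edge $e=(i,j)$. The result says that the symmetric product of $\nabla\ell_e$ with $\psi_e+\frac12\varphi_e\nabla(h_i+h_j)$ is zero. Therefore
\begin{equation}\label{eq:psi}
\psi_e^1=-\tfrac12\varphi_e(\partial_1h_i+\partial_1h_j).
\end{equation}

The $(3,1)$ entry of the first identity in \eqref{eq:mom} reads $\sum_i(X_i^3)^\top B_iX_i^1=0$. By \eqref{eq:B}, we may subtract $x_1$ from every $X_i^1$. The coefficient of $\varepsilon^3$ then gives
\begin{align*}
0=\sum_ih_i^\top B_ik_i^1&=\sum_{e=(i,j)}\big(h_j^\top Y_ek_j^1-h_i^\top Y_ek_i^1\big)\\
&=\sum_{e=(i,j)}\psi_e^1\,f_e\cdot(h_i\times\ell_e)=-\tfrac12C_f(h).
\end{align*}
Here we used $\ell_e^\top Y_e=0$ and then \eqref{eq:psi}. The proper points are dense in $\mathcal{C}$, so $C_f$ vanishes on $\mathcal{C}$. Proposition~\ref{prop:cubic} gives $f=0$.

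Thus $\mathcal{N}^0$ consists of transfers, and $\kappa\le3m=\dim\mathcal{T}$. This proves $\mathcal{N}=\mathcal{T}$. The changes that preserve the base dynamics, and those that preserve the full dynamics, lie between $\mathcal{T}$ and $\mathcal{N}$. So both spaces equal $\mathcal{T}$, and 1) follows.
\end{IEEEproof}

\subsection{Joint Loads}

We finally determine what the base dynamics reveals about the forces inside the mechanism.

\begin{corollary}\label{cor:load}
Consider a free-floating linkage with generic revolute axes whose graph is sparse and satisfies Assumption~\ref{as:limb}. Let $P$ and $P'$ have the same base dynamics. Then $P'-P=\partial Q$ for unique $Q_e\in\Sym A_e$. Every motion that given joint torques and external wrenches produce for $P$ is also a motion for $P'$. The wrenches transmitted by joint $e$ differ by the wrench needed to move the rod $Q_e$ in the gravity field.
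\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:main} and the injectivity of $\partial$ give $Q$. The rod $Q_e$ is a signed sum of point masses on $A_e$. It has the same motion whichever adjacent body carries it, and the wrench needed to move it has no moment about $A_e$. Adding this wrench at each joint turns a solution of the Newton--Euler equations for $P$ into one for $P'$, with the same torques.

The joint wrenches are unique. Indeed, the difference of two solutions is a flow of wrenches that is annihilated on each edge by the twist of its axis. It vanishes by Lemma~\ref{lem:flow} with $k=6$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

We illustrate the results and comment on their scope.

Firstly, consider a floating base with $N\ge2$ generic arms that hold one object, where arm $k$ has $n_k\ge2$ joints. The graph is sparse exactly when $\sum_k\max(0,6-n_k)\le5$. In that case Theorem~\ref{th:main} gives
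\begin{equation*}
20-10N+7\textstyle\sum_kn_k
\end{equation*}
base parameters. For instance, five arms with five joints each leave one internal degree of freedom, and that single motion, together with the motion of the base, reveals $145$ parameters. A single loop with seven joints has $49$.

Secondly, no limb needs to be long. Replace seven edges of the Petersen graph by limbs with three joints, and the other eight by limbs with two joints. The resulting graph is sparse, with $32$ bodies, $37$ joints, six loops and one internal degree of freedom. It has $209$ base parameters.

Thirdly, Corollary~\ref{cor:load} locates the remaining uncertainty in the forces. With exact data, the load on each joint is known up to three constants that belong to that joint, however many loops there are. The object and the end-effectors attached to it form one body, so the division of inertia among them cannot be identified. A force distribution that uses the individual inertias of the agents, such as that of \cite{source}, needs this division as prior knowledge.

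Finally, the results have limits. Genericity cannot be dropped: in a parallelogram linkage, two opposite links keep the same orientation and can exchange any rotational inertia. Many industrial mechanisms have special geometry of this kind. Assumption~\ref{as:limb} is used only in Proposition~\ref{prop:cubic}. We do not know whether it is necessary, and without it we prove only part 2) of Theorem~\ref{th:main}. The proof of that theorem uses motions of the base, so it does not determine what the joint torques of a fixed-base linkage reveal. The results also assume known kinematics and do not bound the sensitivity to noise.

\section{Conclusion and Future Work}\label{sec:conc}

For generic revolute linkages, transfers across joints and within rigid components explain every change of masses and first moments that preserves the total mass and the center of mass. For free-floating linkages whose limbs have at least two joints, they explain every ambiguity of the dynamics. The number of base parameters is then obtained by finding the rigid components of the graph and counting. The main open problems are to extend Proposition~\ref{prop:cubic} to all sparse graphs and to treat fixed bases with joint torque measurements only.

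\end{document}
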